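# FREQUENCY RECOVERY BY PLAIN SCORE MATCHING: FAILURE AT FIXED DEPTH, MINIMAX RATES WITH SHARED WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion model is trained on all frequencies at once, usually from too few samples to learn them all. We ask whether it still learns the low frequencies as well as if it had been trained on them alone. For overparameterized feedforward ReLU networks of a given depth with weight decay, the answer is no, even with infinite data. The mean intensity of the data can be nearly Gaussian and nearly independent of everything else, while its generated law is at total variation distance close to one from the truth. For ReLU networks that may reuse their own blocks, the answer is yes. We train one such network in logarithmically many stages, using isotropic noise, the ordinary denoising loss and weight decay. It recovers every $\beta$-smooth $k$-dimensional projection at the minimax KL rate $n^{-2\beta/(2\beta+k)}$, up to a factor polynomial in the ambient dimension and $\log n$. There is no remainder, the other directions need only a second moment, and training uses neither the projection nor its smoothness. An oracle inequality extends the guarantee to nonlinear features.

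## 1 INTRODUCTION

Diffusion models generate data by learning to remove Gaussian noise (Ho et al., 2020; Song et al., 2021). They attain minimax rates for smooth densities (Oko et al., 2023; Dou et al., 2024), but those rates say little in the dimension of an image. Faster rates are known when the whole distribution has low-dimensional structure. One would also like a guarantee for the simple parts of a distribution whose other parts cannot be learned.

Anonymous (2027), henceforth [FR], poses this problem in the Fourier domain. Suppose that the joint density is $\beta$-smooth and that a cutoff $w$ retains $k$ Fourier coordinates. [FR] bounds the KL error of the generated low-frequency marginal by approximately
$$n^{-2\beta/(2\beta+k)}+\text{cross-frequency mutual information}+(\text{energy above the cutoff})^{\beta\wedge1}.$$
The last two terms do not decrease with $n$, and the norm budget of the network is tuned to $w$. The proof bounds the error of the full distribution and then projects. It therefore does not show that a trained model is more accurate on a marginal than on the whole. [FR] attributes the remainders to the presence of all frequencies in the loss. This leaves two questions.

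*Can unlearnable high frequencies corrupt the low frequencies of a model that minimizes the denoising loss?*

*Can that same loss, with no knowledge of any cutoff, recover every resolution at its own minimax rate?*

Both answers are yes, for different architectures.

- **Failure at fixed depth (Theorem 4.1).** For the architecture and penalized objective of [FR], every near-minimizer of the population objective can generate an almost entirely wrong zero-frequency marginal. This happens with arbitrarily small mutual information, at arbitrary width, and throughout a polynomial range of weight decays. No complexity-theoretic assumption is used.

- **Score estimation (Theorem 5.1).** For networks with reusable blocks, training on successive folds produces a model whose population loss no cheap extension can improve. The tolerance is proportional to the cost of the extension divided by $n$. It does not depend on the size of the fitted model.

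- **Distribution recovery (Theorems 5.2 and 5.3).** This single model satisfies an oracle inequality for every feature computed by a network. It is near-minimax on all smooth projections simultaneously, so both remainders of [FR] disappear.

The results concern global minimizers. We claim no computational efficiency, and a network with reusable blocks may take exponential time to evaluate.

## 2 RELATED WORK

**Frequency structure and statistical rates.** Rates free of the ambient dimension are known for subspaces, unions of subspaces, manifolds and factorizable densities (Chen et al., 2023; Wu & Cai, 2026; Tang & Yang, 2024; Fan et al., 2025). Each assumes that the full law is learnable. Multiscale generators build a chosen hierarchy into the model (Guth et al., 2022), whereas our training procedure is given none. Simultaneous optimality is related to the plug-in property of Bickel & Ritov (2003). Chernov & Vovk (2009) construct a forecaster that competes under many proper losses at once, using those losses explicitly.

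**Errors of learned samplers.** Giapitzakis et al. (2026) bound the error of individual statistics by an adjoint method. Their bounds require a small full score error, which ours do not. Dogariu & Bruna (2026) prove approximation lower bounds for shallow score networks, and Montanari & Vu (2025) study computational obstructions to diffusion sampling. Theorem 4.1 identifies the law generated by the loss minimizer and shows that a trivially learnable marginal is wrong. It uses the folding constructions of Montúfar et al. (2014) and Telgarsky (2016).

**Consequences of loss minimization.** The closest ideas to our positive result are due to Błasiok et al. (2023) and Cao & Vempala (2025). The former show that size-penalized loss minimization gives multicalibration, because a violation would yield a cheap improvement. The latter use self-improvement to show that next-token training of recurrent networks fools bounded distinguishers. We use the same principle. Minimax rates require two further ingredients: an estimation error independent of the fitted model's size, and a variance-sensitive bound on the sampler's error.

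## 3 DIFFUSION MODELS, PROJECTIONS, AND TWO NETWORK CLASSES

Throughout, $C$ denotes an absolute constant that may change between occurrences. For nonnegative functions, $\mathsf H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, with a sum in the discrete case.

### 3.1 Noising, Training, and Sampling

Let $X\sim P$ in $\mathbb R^d$ and let $Z$ be an independent standard Gaussian. Put $X_t=\alpha_tX+\sigma_tZ$, where $\alpha_t=e^{-t/2}$ and $\sigma_t^2=1-\alpha_t^2$. The population denoising loss is
$$\mathcal L(s)=\int_{t_0}^T\mathbb E\|s(X_t,t)+Z/\sigma_t\|^2\,dt.\tag{3.1}$$
The sampler starts from $\mathsf N(0,I)$ and runs $d\widehat X_u=[\widehat X_u/2+s(\widehat X_u,T-u)]\,du+dW_u$ until time $T-t_0$. Its output law is $\widehat P$.

### 3.2 Low-Frequency Marginals

Let the columns of $U_w$ be a real orthonormal basis of the discrete Fourier modes of frequency at most $w$. There are $d_{\rm eff}(w)=\min\{d,2w+1\}$ of them. Write $P^{(w)}=(U_w^\top)_\sharp P$, and write $P^{(>w)}$ for the law of the remaining coordinates. The coordinate retained at $w=0$ is the normalized mean intensity.

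[FR] imposes the following condition on $P$. We impose it only on the marginal being evaluated.

**Assumption 3.1.** The law has density $f\gamma_v$ on $\mathbb R^k$, where $\gamma_v$ is the density of $\mathsf N(0,vI)$, $f\ge c>0$, and $f$ has $\beta$-Hölder norm at most $H$.

### 3.3 Score Networks

**Feedforward networks.** The class of [FR] consists of the maps $s=f_{\rm out}(f_1,\dots,f_M)$ with $\sup_x\|s(x,t)\|\le S_t$. Each $f_m$ and $f_{\rm out}$ is a ReLU network with $L$ affine layers and width at most $W$. Its penalized population objective is
$$\mathcal L(s)+\lambda\|\theta_{\rm branches}\|^2+\lambda_{\rm out}\|\theta_{\rm out}\|^2,\tag{3.2}$$
where the parameter vectors contain all weights and biases.

**Tied networks.** A *tied network* $g$ is a finite list of blocks, and it computes its last block. A *block* is an acyclic circuit built from inputs, the constant $1$, ReLU units and calls to earlier blocks. Every ReLU unit, argument of a call and output receives an integer linear combination of previously available values.

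The weight-decay penalty $\|g\|^2$ is the sum of the squares of all these coefficients. A block is counted once, however often it is called. An *extension* $g'$ of $g$ appends zero or more blocks, and its *cost* is $\|g'\|^2-\|g\|^2$.

## 4 FEEDFORWARD NETWORKS CAN MISS THE LOWEST FREQUENCY

**Theorem 4.1 (Failure with infinite data).** Fix $K\ge1$ and $\epsilon>0$, and let $\delta>0$ be sufficiently small. For every depth $3\le L\le\delta^{-1/30}$ there are $d=O(K\log\frac1\delta)$, $T_*=O(K^2L\log^2\frac1\delta)$ and a law $P$ on $\mathbb R^d$, with $\log\mathbb E\|X\|^2\le T_*$, such that the following hold.

(i) $\mathrm{KL}\big(P,\ \mathsf N(0,1)\otimes P^{(>0)}\big)\le\epsilon$.

(ii) Take any
$$M\ge\delta^{-1/5},\quad W\ge2d,\quad S_t\in[\sqrt d\log\tfrac1\delta,\infty],\quad \lambda,\lambda_{\rm out}\in[\delta^K,\delta],\quad t_0\in(0,1],\quad T\in[T_*,\delta^{-1/20}].$$
Every feedforward network within $\delta^{1/20}$ of the infimum of (3.2) satisfies
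$$\mathrm{TV}\big(P^{(0)},\widehat P^{(0)}\big)\ge1-\epsilon.$$

Appendix A contains the proof.

**Scope.** The divergence in (i) is the cross-frequency mutual information plus $\mathrm{KL}(P^{(0)},\mathsf N(0,1))$. Ignoring the data and drawing a Gaussian would thus nearly recover the marginal. Taking $\delta=n^{-1/10}$ and $K=100$ covers the polylogarithmic depth of [FR] and all weight decays between $n^{-10}$ and $n^{-1/10}$. The example has large high-frequency energy, so it does not contradict the bound of [FR]. It shows that simplicity of the marginal and weak dependence together are insufficient for this estimator.

**Mechanism.** Two coordinates, generated first, carry an angular pattern too fine for one network evaluation to detect. The model therefore draws their angle uniformly. The other coordinates record successive folds of that angle. Each group of folds is easy and is learned accurately. Over many evaluations, the sampler computes the feature that the network missed and writes it into the mean intensity. This suggests allowing the network to evaluate its own sampler.

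## 5 SCORE ESTIMATION AND DISTRIBUTION RECOVERY WITH SHARED WEIGHTS

### 5.1 Training Leaves No Cheap Improvement

We use a diffusion model with finitely many steps and finite precision. The only assumption on the joint law is $\mathbb E\|X\|^2\le A^2$ for a known integer $A\ge2$. Set
$$b=40\lceil\log_2(Adn)\rceil,\qquad\kappa=\frac1n,\qquad\tau_i=\frac{(1+\kappa)^{i/2}}n,\qquad\nu_i=\frac{\tau_i\sqrt\kappa}{1+\kappa},$$
and assume $n\ge b$. Let $N$ be the first index with $\tau_N\ge An$. Then $N\le nb$ and $\nu_i\ge n^{-2}$ for $i\ge1$.

Let $[y]$ be the point nearest to $y$ in the grid $\mathcal G=2^{-b}\mathbb Z^d\cap[-2^b,2^b]^d$. A *predictor* is a map $e(y,i)\in[-b,b]^d$ that depends on $y$ only through $[y]$. A tied network with $d+1$ inputs and $d$ outputs defines the predictor
$$e_g(y,i)=\operatorname{clip}_{[-b,b]}\big(2^{-b}g(2^b[y],i)\big).$$
The loss of a predictor is
$$\ell_e(x)=\kappa\sum_{i=1}^N\mathbb E\|e(x+\tau_iZ,i)-Z\|^2,\qquad\mathcal J(e)=\mathbb E\,\ell_e(X).\tag{5.1}$$
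This is the usual discretization of (3.1), under $y=x/\alpha_t$, $\tau=\sigma_t/\alpha_t$ and $s=-e/\sigma_t$. In these coordinates, the sampler of Ho et al. (2020) is
$$\widehat Y_N\sim\mathsf N(0,\tau_N^2I),\qquad\widehat Y_{i-1}=m_i(\widehat Y_i)+\nu_iG_i,\qquad m_i(y)=[y]-\nu_i\sqrt\kappa\,e(y,i),\tag{5.2}$$
with independent standard Gaussians $G_i$. For tied networks, $\widehat P$ denotes the law of $\widehat Y_0$.

**Training.** Split $n$ independent observations into $b$ folds of size $\lfloor n/b\rfloor$. Let $\widehat{\mathcal J}_j$ be the average of $\ell_e$ on fold $j$. Starting from the zero network $g_0$, choose
$$g_j\in\operatorname*{arg\,min}_{g\text{ extends }g_{j-1}}\ \widehat{\mathcal J}_j(e_g)+\lambda_j\|g\|^2,\qquad\lambda_j=\Big(1-\frac1b\Big)^{-3j}\lambda,\qquad\lambda=\frac{C_1db^7}n.\tag{5.3}$$
Here $C_1$ is a large absolute constant, and ties are broken by a fixed rule. All $\lambda_j$ lie in $[\lambda,64\lambda]$. The fitted model is $\widehat g=g_b$. Growing a network while freezing its earlier weights goes back to Fahlman & Lebiere (1990).

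**Theorem 5.1 (No cheap improvement).** With probability at least $1-1/n$, every extension $g'$ of $\widehat g$, of any cost $\Delta$, satisfies
$$\mathcal J(e_{\widehat g})-\mathcal J(e_{g'})\le\frac{(db)^C(1+\Delta)}n.\tag{5.4}$$

Appendix B contains the proof.

**Role of the folds.** A single fit gives (5.4) with an additional term proportional to $\|\widehat g\|^2/n$. That term is the cost of learning the high frequencies, and it would dominate every marginal rate. We show that each later stage adds at most half as much weight as the preceding one, up to an additive $(db)^C$. The last stage therefore barely depends on its fold. The score error itself may remain large.

### 5.2 Distribution Recovery

Let $P_0=P*\mathsf N(0,\tau_0^2I)$ and $p_*=4db$. A *feature* is a map $\Phi:\mathbb R^d\to\{0,1\}^{p_*}$ computed by a tied network from $2^b[y]$. A *reference* is a map $r:\{0,1\}^{p_*}\to[0,1]$ such that $2^{p_*}r$ is computed by a tied network. It need not sum to one. We write $\|\Phi\|^2$ and $\|r\|^2$ for the penalties of these networks.

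**Theorem 5.2 (Oracle inequality for all features).** On the event of Theorem 5.1, every feature $\Phi$ and every reference $r$ satisfy
$$\mathsf H^2(\Phi_\sharp P_0,\Phi_\sharp\widehat P)\le C\,\mathsf H^2(\Phi_\sharp P_0,r)+\frac{(db)^C\big(1+\|\Phi\|^2+\|r\|^2\big)}n.$$

Appendix C contains the proof. The right side has the form of the guarantee for a minimum-complexity estimator (Barron & Cover, 1991) fitted to that feature alone. Here neither $\Phi$ nor $r$ appears in training.

**Theorem 5.3 (Minimax recovery of all projections).** On the same event, the following holds for every $k\le d$ and every $U\in\mathbb R^{d\times k}$ with orthonormal columns. If $(U^\top)_\sharp P$ satisfies Assumption 3.1, then
$$\mathrm{KL}\big((U^\top)_\sharp P,(U^\top)_\sharp\widehat P\big)\le C'\,d^C\,b^{C+k}\,n^{-2\beta/(2\beta+k)},$$
where $C'$ depends only on $k,\beta,v,c,H$. The bound also holds in expectation. In particular,
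$$\mathrm{KL}\big(P^{(w)},\widehat P^{(w)}\big)=\widetilde O\big(d^Cn^{-2\beta_w/(2\beta_w+d_{\rm eff}(w))}\big)$$
simultaneously at every cutoff whose marginal satisfies the assumption, with its own smoothness $\beta_w$.

Appendix D contains the proof.

**Optimality.** For $0<c<1<H$, Theorem C.2 of [FR] gives a lower bound of order $n^{-2\beta/(2\beta+d_{\rm eff}(w))}$ on the worst-case expected KL error at cutoff $w$. It applies to every estimator, including those that know $w$ and $\beta$. Thus our exponent is optimal at every cutoff. The case $k=d$ gives the minimax exponent for the full law whenever that law is smooth.

**A single training stage.** One fit on all the data, with weight decay $n^{-1/2}$, satisfies (5.4) with $\sqrt n$ in the denominator; see the end of Appendix B. The same proofs then give the remainder-free rate $n^{-\beta/(2\beta+k)}$. The folds are used only to double this exponent.

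## 6 CONCLUSION

Including every frequency in the denoising loss does not by itself prevent optimal recovery of the low ones. Feedforward networks of a given depth can turn an undetected high-frequency pattern into a gross low-frequency error. Tied networks can turn any such error into a cheap reduction of the loss, so training removes it. We do not know whether unbounded depth without sharing suffices, or under which conditions the guarantee survives a polynomial bound on evaluation time.

## A PROOF OF THEOREM 4.1

We construct two laws $P$ and $Q$ with nearly disjoint zero-frequency marginals. We then show that a network trained on $P$ generates $Q$. Notation introduced in this appendix is local to it.

**• Step 1: construct the two laws.** Put $\Lambda=\delta^{-(K+1)L}$. Let $R$ be the least integer with $\Omega:=2^{R(L-1)-1}\ge\Lambda^4$, so that $R=O(K\log\frac1\delta)$. Set
$$q=\lceil\log\tfrac1\delta\rceil,\quad\rho=\Omega^{-2},\quad a=q^{1/4}\Omega\rho^{-R},\quad d=2R+2,\quad T_*=4\log a.$$

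For $0\le l\le\log_2\Omega$, define the planar fold
$$F_l(x)=x-2\operatorname{ReLU}(\langle n_l,x\rangle)\,n_l,\qquad n_l=\big(-\sin(\pi/2^l),\cos(\pi/2^l)\big).$$
Each fold is 1-Lipschitz and positively homogeneous, and preserves both $\|x\|$ and $\cos(\Omega\arg x)$. Applying $F_0,\dots,F_l$ in order maps the plane onto the wedge of angles $[0,\pi/2^l]$. Divide the folds into $R$ consecutive groups of $L-1$, with compositions $\Psi_1,\dots,\Psi_R$. For $y\in\mathbb R^2$, define $\mu(y)\in\mathbb R^d$ by the blocks
$$\mu_0=ay,\qquad\mu_j=\rho\Psi_j(\mu_{j-1})\quad(1\le j\le R).$$

The Fejér kernel $\mathcal F(\theta)=1+2\sum_{k=1}^{q-1}(1-k/q)\cos k\theta$ satisfies $0\le\mathcal F\le q$ and $|\mathcal F'|\le q^2$. Also $\mathcal F(\theta)\le\pi^2/(q\theta^2)$ on $(0,\pi]$. Put
$$h(y)=q^{-1}+(1-q^{-1})\,\mathcal F(\Omega\arg y)\in[q^{-1},q].$$
Let $X=\mu(Y)+G$, with $G$ an independent standard Gaussian. Under $Q$, take $Y\sim\mathsf N(0,I_2)$. Under $P$, multiply the density of $Y$ by $h$.

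The network class, penalties, loss and sampler are invariant under orthogonal changes of coordinates. We may therefore identify the last coordinate with the zero frequency.

Let $\Theta=\arccos\cos(\Omega\arg Y)$. It is independent of $\|Y\|$ under both laws, and the last coordinate of $\mu(Y)$ is
$$\mu_*=q^{1/4}\|Y\|\,\Omega\sin(\Theta/\Omega)\in q^{1/4}\|Y\|\,[2\Theta/\pi,\ \Theta].$$
Since $\mathbb E_P\Theta^2\le C/q$, convexity bounds the divergence in (i) by $\frac12\mathbb E_P\mu_*^2\le Cq^{-1/2}$. This proves (i).

Under $Q$, $\Theta$ is uniform on $[0,\pi]$. Write $Q_t$ for the noised law. As $\delta\to0$, the event $\{|x_d|\le q^{1/8}\}$ has probability tending to one under $P$. It has probability tending to zero under $Q_{t_0}$, uniformly in $t_0\le1$. It remains to prove $\mathrm{KL}(Q_{t_0},\widehat P)\to0$.

**• Step 2: approximate the score of $Q$.** At each time we can write $X_t=\alpha_t\mu(Y)+Z$, with $Z$ a standard Gaussian independent of $Y$. Under either law the score is $-\mathbb E[Z\mid X_t]$. Let $\|\cdot\|_P$ and $\|\cdot\|_Q$ denote $L^2$ norms that include the integral over $[t_0,T]$. Up to an additive constant, which we discard, $\mathcal L(s)=\|s+Z\|_P^2$.

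Put $r=a\alpha_t$ and define
$$\bar s_0(x,t)=-\frac{x_0}{1+r^2},\qquad\bar s_j(x,t)=-x_j+\rho\Psi_j(x_{j-1}),\qquad\eta=\bar s(X_t,t)+Z.$$
Homogeneity gives $\|\eta_j\|\le\rho\|Z_{j-1}\|$ for $j\ge1$. Also $\eta_0=(r^2Z_0-rY)/(1+r^2)$.

Write $X_t=(\xi,\Gamma(rY)+Z')$, where $\xi=rY+Z_0$ and $\Gamma$ maps $\mu_0$ to $(\mu_1,\dots,\mu_R)$. The map $\Gamma$ is $2\rho$-Lipschitz and vanishes at zero. Under $Q$, the vector $\eta_0$ is a centered Gaussian with covariance at most $I$, and it is independent of $(\xi,Z')$. Hence it is independent of
$$X^\flat=(\xi,Z')\quad\text{and}\quad X^\sharp=(\xi,\Gamma(\xi)+Z'),$$
which satisfy
$$\|X_t-X^\flat\|\le2\rho r\|Y\|,\qquad\|X_t-X^\sharp\|\le2\rho\|Z_0\|.\tag{A.1}$$

The score of $Q$ is $s^Q=\bar s-\mathbb E_Q[\eta\mid X_t]$. Let $u(X_t)=\mathbb E_Q[\eta_0\mid X_t]$. Given $(Y,Z_0)$, the laws of $X_t$ and $X^\sharp$ are within total variation $\rho\|Z_0\|$. Testing $\eta_0$ against $u/\|u\|$ gives $\mathbb E_Q\|u\|\le C\rho$. Jensen's inequality gives $\mathbb E_Q\|u\|^3\le C$, so $\mathbb E_Q\|u\|^2\le C\sqrt\rho$. Therefore
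$$\|s^Q-\bar s\|_Q^2\le T(C\sqrt\rho+2R\rho^2)\le\delta.\tag{A.2}$$

**• Step 3: show that a network cannot exploit $h$.** Let $s$ have total squared parameter norm at most $\delta^{-K-1}$, and put $v=s-\bar s$. We claim that
$$|\langle v,\eta\rangle_P|\le\delta(1+\|v\|_P).\tag{A.3}$$

Stack the branches to view $s$ as a network with $2L$ affine layers. By the arithmetic–geometric mean inequality, the product of their Frobenius norms is at most $\Lambda$. In particular, $v$ is $2\Lambda$-Lipschitz in $x$.

The blocks $j\ge1$ contribute at most $\rho\sqrt{2RT}\,\|v\|_P$. Block zero contributes the time integral of
$$I_t=\mathbb E_Q\big[h(Y)\langle v_0(X_t),\eta_0\rangle\big].$$

⋆ *Times with $r\le\Omega^{3/2}$.* By (A.1), replacing $X_t$ with $X^\flat$ changes $I_t$ by at most $Cq\Lambda\Omega^{-1/2}$. The constant term of $h$ then contributes zero, by independence.

For a term $\cos(k\Omega\arg Y)$, average over a common rotation of $Y$ and $Z_0$. This preserves $Q$ and rotates $\xi$ and $\eta_0$. The product $\langle\bar s_0,\eta_0\rangle$ is invariant, so its contribution vanishes. The contribution of $s_0$ involves only its angular Fourier coefficients at frequencies $k\Omega\pm1$. Lemma E.1 bounds it by $C\Lambda\|\xi\|\|\eta_0\|/(k\Omega)^2$. Taking expectations and summing over $k$ gives $C\Lambda(1+r)/\Omega^2$. Thus $|I_t|\le Cq\Omega^{-1/4}$.

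⋆ *Times with $r>\Omega^{3/2}$.* Put $\bar Y=r\xi/(1+r^2)$, so that $Y=\bar Y-\eta_0/r$. The angle between $Y$ and $\bar Y$ is at most $\pi\|\eta_0\|/(r\|\bar Y\|)$. The planar Gaussian $\bar Y$ is independent of $\eta_0$ and has $\mathbb E_Q\|\bar Y\|^{-1}\le C$. Hence
$$\mathbb E_Q\big[(h(Y)-h(\bar Y))^2\|\eta_0\|^2\big]\le Cq^3\Omega/r.$$
Since $dt=-2\,dr/r$, the integral over these times is at most $Cq^3\Omega^{-1/2}$. By Cauchy–Schwarz and $\|v\|_Q^2\le q\|v\|_P^2$, replacing $h(Y)$ with $h(\bar Y)$ costs at most $Cq^2\Omega^{-1/4}\|v\|_P$ in total.

Replacing $X_t$ with $X^\sharp$ next costs $Cq\Lambda\rho$ per unit time. What remains is zero, by independence.

The sum of all these bounds is at most $Cq^2T\Omega^{-1/4}(1+\|v\|_P)$. Since $\Omega^{-1/4}\le\delta^6$, this proves (A.3). Expanding the square gives
$$\tfrac12\|v\|_P^2-4\delta\le\mathcal L(s)-\mathcal L(\bar s)\le2\|v\|_P^2+4\delta.\tag{A.4}$$

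**• Step 4: build a cheap network close to $\bar s$.** For $j\ge1$, one branch of width 9 computes $\bar s_j$ exactly, with one fold per hidden layer. Its squared norm is $O(L)$.

For block zero, let $c(t)=1/(1+r^2)$, which increases in $t$. Put $m=\lceil\delta^{-1/10}\rceil$ and define $t_k\in[0,T]$ by $c(t_k)=k/m$, for $1\le k<m$. For each of the two coordinates $x$, approximate $c(t)x$ by
$$\frac1m\sum_{k=1}^{m-1}\operatorname{clip}_{[-z_k,z_k]}(x),\qquad z_k=m^2(t-t_k)_+.$$
A summand equals $(x+z_k)_+-(x-z_k)_+-z_k$. It is therefore one branch of squared norm $O(m^4+T^2+L)$.

Under $Q$, $x\sim\mathsf N(0,1/c(t))$, and this variance is at most $m$ when $t\ge t_k$. Replacing a summand with $x\mathbf 1\{t\ge t_k\}$ thus has squared error at most
$$m^{-2}\,\mathbb E|\mathsf N(0,m)|^3\le2m^{-1/2}.$$
The resulting staircase differs from $c(t)$ by at most $\min\{c(t),1/m\}$. This contributes squared error at most $T/m$.

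The output network adds the branches and clips each coordinate at $\pm\log\frac1\delta$. It needs width $2d$ and enforces the cap $S_t$. The coordinates of $\bar s=\eta-Z$ are sub-Gaussian with an absolute constant, so clipping $\bar s$ has squared error at most $\delta$.

We obtain a network $s^\circ$ with at most $R+2m\le M$ active branches, squared parameter norm $O(\delta^{-1/2})$, and
$$\|s^\circ-\bar s\|_P^2\le q\|s^\circ-\bar s\|_Q^2\le Cq\delta^{1/20}.$$

**• Step 5: identify the generated law.** Let $\widehat s$ be a near-minimizer. Comparison with the zero network bounds its squared parameter norm by $(dT+1)\delta^{-K}\le\delta^{-K-1}$. Thus (A.4) applies to both $\widehat s$ and $s^\circ$. Comparing their objectives gives $\|\widehat s-\bar s\|_P^2\le Cq\delta^{1/20}$. By $h\ge1/q$ and (A.2),
$$\|\widehat s-s^Q\|_Q^2\le Cq^2\delta^{1/20}.$$
The standard Girsanov bound (Chen et al., 2022) states that
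$$\mathrm{KL}(Q_{t_0},\widehat P)\le\mathrm{KL}(Q_T,\mathsf N(0,I))+\tfrac12\|\widehat s-s^Q\|_Q^2.$$
The first term is at most $\frac12e^{-T}\mathbb E\|\mu\|^2\le Ca^{-2}$. Both terms tend to zero. Pinsker's inequality and Step 1 prove (ii). ∎

## B PROOF OF THEOREM 5.1

Put $V=4db^3$ and $\theta=1-1/b$. For predictors, write
$$\|e-e'\|^2=\kappa\sum_i\mathbb E\|(e-e')(X+\tau_iZ,i)\|^2,\qquad G(e,e')=\mathcal J(e)-\mathcal J(e').$$
Let $\widehat G_j$ be the empirical version of $G$ on fold $j$. We have $0\le\ell_e\le V$. Factoring a difference of squares gives
$$|\ell_e(x)-\ell_{e'}(x)|^2\le4V\kappa\sum_i\mathbb E\|(e-e')(x+\tau_iZ,i)\|^2.\tag{B.1}$$
Each of $A,d,n,b$ is at most $Adn$, while $2^{-b}\le(Adn)^{-40}$. We use this to absorb rounding errors. In particular, changing a predictor by $2^{1-b}$ per coordinate changes $\ell_e$ by at most $1/n$.

Write $e_j=e_{g_j}$, and let $K_j$ be the cost of stage $j$. Comparison with $g_{j-1}$ shows that $K_j\le V/\lambda\le n$.

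**• Step 1: count extensions.** Condition on the folds before $j$. An extension of $g_{j-1}$ of cost $K\le2n$ has at most $K$ new nonzero coefficients. Discard the nodes, internal inputs and outputs, and blocks that no nonzero coefficient touches. Only $O(bn)$ such objects remain in the whole network.

The predictor is specified by listing the new coefficients, their endpoints, and the types of those endpoints. Hence there are at most $\exp(Cb(K+1))$ such predictors. This also shows that the minimum in (5.3) is attained.

**• Step 2: compare empirical and population gains.** For a pair $e,e'$, put $e_\theta=e+\theta(e'-e)$. Because the loss is quadratic,
$$G(e,e_\theta)=\theta\big(G(e,e')+\|e-e'\|^2/b\big).$$
For a fixed predictor $f$, (B.1) and Bernstein's inequality give, with probability at least $1-2\exp(-x)$,
$$|\widehat G_j(e,f)-G(e,f)|\le\frac{\|e-f\|^2}b+\frac{4bVx}{\lfloor n/b\rfloor}.$$
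Apply this with $f=e'$ and $f=e_\theta$. Take a union bound over folds and over pairs of extensions of costs $K,K'\le2n$, using $x=Cb(K+K'+1)$. With probability at least $1-1/n$, all these pairs satisfy
$$\begin{aligned}\theta G(e,e')&\le\widehat G_j(e,e_\theta)+\varrho(K+K'+1),\\ \widehat G_j(e,e')&\le\theta^{-1}G(e,e_\theta)+\varrho(K+K'+1),\end{aligned}\tag{B.2}$$
where $\varrho=Cdb^6/n$. Interpolation has absorbed the variance, as in the offset argument of Liang et al. (2015). Choose $C_1$ so that $\lambda/b\ge11\varrho$.

By Lemma E.2, a network containing $e$ and $e'$ can be extended to compute a rounded $e_\theta$ at cost $c_*=(db)^C$.

**• Step 3: bound the gain left after one stage.** Let $e'$ come from an extension of $g_j$ of cost $\Delta\le n$. Optimality of $g_j$ against the rounded interpolant gives
$$\widehat G_j(e_j,e_\theta)\le\lambda_j(\Delta+c_*)+1/n.$$
The first line of (B.2) yields
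$$\theta G(e_j,e')\le\lambda_j(\Delta+c_*)+1/n+\varrho(2K_j+\Delta+1).\tag{B.3}$$
This also holds for $\Delta>n$, because then $\lambda_j\Delta\ge V$.

**• Step 4: show that the stage costs contract.** Optimality at stage $j+1$ gives
$$\lambda_{j+1}K_{j+1}\le\widehat G_{j+1}(e_j,e_{j+1}).$$
Apply the second line of (B.2), with $K=0$ and $K'=K_{j+1}$. Then apply (B.3) to the rounded interpolant, whose cost is at most $K_{j+1}+c_*$. Since $\theta^{-2}\le2$, we obtain
$$\big(\lambda_{j+1}-\theta^{-2}\lambda_j-3\varrho\big)K_{j+1}\le4\varrho K_j+C\lambda c_*.$$
Now $\lambda_{j+1}-\theta^{-2}\lambda_j=\lambda_{j+1}/b\ge\lambda/b\ge11\varrho$. It follows that
$$K_{j+1}\le K_j/2+Cbc_*.$$
As $K_1\le n$, we have $K_b\le Cbc_*$. Substitution in (B.3) proves (5.4). ∎

For a single stage with $\lambda_1=n^{-1/2}$, we may assume $V\le\sqrt n$, since the claim is otherwise trivial. Then $K_1\le V\sqrt n\le n$, and (B.3) gives $G(e_1,e')\le(db)^C(1+\Delta)/\sqrt n$.

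## C PROOF OF THEOREM 5.2

### C.1 A Wrong Statistic Yields a Better Denoiser

Fix a predictor $e$. For a function $\psi:\mathbb R^d\to[-1,1]$ that depends only on $[y]$, define
$$u_0^\psi=\psi,\qquad u_i^\psi(y)=\mathbb E\,u_{i-1}^\psi(m_i(y)+\nu_iG),\qquad c_i^\psi(y)=\mathbb E\big[G\,u_{i-1}^\psi(m_i(y)+\nu_iG)\big],$$
where $G$ is a standard Gaussian. Thus $u_i^\psi(y)$ is the expected final value of $\psi$ when the sampler starts from $y$ at step $i$. For $1\le k\le N$ and $|\vartheta|\le1$, consider the predictor
$$e^{\psi,k,\vartheta}(y,i)=\operatorname{clip}_{[-b,b]}\Big(e(y,i)-\vartheta\,\mathbf 1\{i\le k\}\,c_i^\psi(y)/\sqrt\kappa\Big).\tag{C.1}$$

**Lemma C.1.** Let $\varphi$ be such a function, and let $\mu\ge d^2b^5/n$. Suppose that $\mathcal J(e)-\mathcal J(e^{\psi,k,\vartheta})\le\mu$ for $\psi\in\{\varphi,\varphi^2\}$ and all $k,\vartheta$. Then
$$|\mathbb E_{P_0}\varphi-\mathbb E_{\widehat P}\varphi|\le C\Big(\sqrt{V\mu\,\mathbb E_{P_0}\varphi^2}+V\mu\Big).$$

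*Proof.* We may assume $V\mu\le1$. We telescope the model's value function along the true chain, as in the performance difference lemma of Kakade & Langford (2002).

**• Step 1: compare one transition.** Let $Y_i=X+B_{\tau_i^2}=X+\tau_iZ_i$, where $B$ is a Brownian motion. Given $(X,Y_i)$, the Brownian bridge formula shows that $Y_{i-1}$ has the law of $m_i(Y_i)+\nu_i(G+\delta_i)$, where
$$\delta_i=\sqrt\kappa\,\big(e(Y_i,i)-Z_i\big)+(Y_i-[Y_i])/\nu_i.\tag{C.2}$$
The event $E_i=\{\|Z_i\|_\infty\le b,\ \|Y_i\|_\infty\le2^b\}$ has probability at least $1-2^{-b}$. On it, $\|\delta_i\|\le\bar\delta:=3b\sqrt{\kappa d}$. Moreover,
$$\bar\delta\le1,\qquad N\bar\delta^2\le3V,\qquad N\bar\delta^4\le81\mu.$$

Fix $\psi\in\{\varphi,\varphi^2\}$ and suppress the superscript. Condition on $(X,Y_i)$ in $E_i$, and put
$$f(G)=u_{i-1}(m_i(Y_i)+\nu_iG)-u_i(Y_i),\qquad\varsigma_i^2=\mathbb E_Gf^2,\qquad D=\exp\big(\langle\delta_i,G\rangle-\|\delta_i\|^2/2\big).$$
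The same formula defines $\varsigma_i$ off $E_i$. We have $|f|\le2$ and $\mathbb E_Gf=0$. Bessel's inequality gives $\|c_i\|\le\varsigma_i\le1$. Direct Gaussian integration gives
$$\mathbb E_G(D-1)^2\le2\bar\delta^2,\qquad\mathbb E_G(D-1-\langle\delta_i,G\rangle)^2\le\bar\delta^4,\qquad\mathbb E_G(D-1)^4\le C\bar\delta^4.$$
The last bound implies $\Pr(D<1/2)\le C\bar\delta^4$. Consequently,
$$|\mathbb E_GfD|\le2\varsigma_i\bar\delta,\qquad|\mathbb E_GfD-\langle\delta_i,c_i\rangle|\le\varsigma_i\bar\delta^2,\qquad\mathbb E_Gf^2D\ge\tfrac12\varsigma_i^2-C\bar\delta^4.\tag{C.3}$$

**• Step 2: bound the total variance.** On $E_i$, (C.3) gives
$$\mathbb E[u_{i-1}(Y_{i-1})^2\mid X,Y_i]-u_i^2=\mathbb E_Gf^2D+2u_i\,\mathbb E_GfD\ge\tfrac14\varsigma_i^2-16u_i^2\bar\delta^2-C\bar\delta^4.$$
Define $\mathsf a=\max_{0\le i\le N}\mathbb E\,u_i^{\varphi^2}(Y_i)$. For either choice of $\psi$, Jensen's inequality gives $(u_i^\psi)^2\le u_i^{\psi^2}\le u_i^{\varphi^2}$.

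Take expectations and sum over $i$. The events $E_i^c$ contribute at most $CN2^{-b}\le C\mu$. We obtain
$$S:=\sum_{i=1}^N\mathbb E\varsigma_i^2\le C(V\mathsf a+\mu).\tag{C.4}$$

**• Step 3: use the hypothesis.** Put
$$T_k=\sum_{i\le k}\sqrt\kappa\,\mathbb E\big\langle e(Y_i,i)-Z_i,\ c_i(Y_i)\big\rangle.$$
Telescope the middle inequality of (C.3). The rounding term in (C.2) and the events $E_i^c$ contribute at most $CN\sqrt d\,(n^22^{-b}+b2^{-b/2})\le C\mu$. Hence
$$|\mathbb E\psi(Y_0)-\mathbb Eu_k(Y_k)-T_k|\le\sqrt{N\bar\delta^4S}+C\mu\le C(\sqrt{\mu S}+\mu).$$

Before clipping, (C.1) lowers the loss by at least $2\vartheta T_k-\vartheta^2S$. Clipping a coordinate can increase the loss only when the corresponding noise coordinate exceeds $b$ in absolute value. The total increase is at most $4\kappa Nd\,\mathbb E[Z^2\mathbf 1\{|Z|>b\}]\le\mu$, where $Z\sim\mathsf N(0,1)$.

Thus $2\vartheta T_k\le2\mu+\vartheta^2S$. Taking $|\vartheta|=\min\{1,\sqrt{\mu/S}\}$ gives $|T_k|\le C(\sqrt{\mu S}+\mu)$. By (C.4),
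$$|\mathbb E\psi(Y_0)-\mathbb Eu_k^\psi(Y_k)|\le C\big(\sqrt{V\mu\,\mathsf a}+\mu\big)\quad\text{for all }k.\tag{C.5}$$

**• Step 4: close the estimate.** Take $\psi=\varphi^2$ in (C.5) and maximize over $k$. This gives $\mathsf a\le2\mathbb E_{P_0}\varphi^2+CV\mu$.

Now take $\psi=\varphi$ and $k=N$. We have $\mathbb E_{\widehat P}\varphi=\mathbb Eu_N^\varphi(\widehat Y_N)$. The laws of $Y_N$ and $\widehat Y_N$ are within total variation $A/(2\tau_N)\le1/n$. The lemma follows. ∎

### C.2 The Better Denoiser Is a Cheap Extension

Take $e=e_{\widehat g}$, and write $\pi=\Phi_\sharp P_0$ and $\widehat\pi=\Phi_\sharp\widehat P$. Replace $r$ by $r+2^{-p_*}/n$, which moves it by at most $1/n$ in squared Hellinger distance. We use the test statistic of Suresh (2021),
$$\phi=\frac{r-\widehat\pi}{r+\widehat\pi},\qquad\varphi=\phi\circ\Phi.$$
It depends on the fitted model, but can be computed by calling that model.

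**• Step 1: compute (C.1) in small space.** The rounded sampler $[\widehat Y_i]$ is a Markov chain on $\mathcal G$, and $\log|\mathcal G|=O(db)$. Each initial or transition probability is a product of $d$ Gaussian interval probabilities. Given one call to $\widehat g$, it can be computed to $p$ bits in space polynomial in $p,d,b$. The same holds for the first moments $\mathbb E[G\,\mathbf 1\{[m_i(y)+\nu_iG]=y'\}]$.

To compute an entry of a product of consecutive transition matrices, split the product in half and sum over the intermediate state. Recompute the two factors whenever they are needed, as in Savitch (1970). The recursion has depth $\lceil\log_2N\rceil\le b$, and each level stores $O(db+p)$ bits.

In the maximum row-sum norm, each level at most triples the error and adds $|\mathcal G|^22^{-p}$. The final error is at most $4^b|\mathcal G|^22^{-p}$.

The quantities $\widehat\pi$, $u_i^\psi$ and $c_i^\psi$ are sums over $\mathcal G$ of these entries and moments, weighted by initial probabilities, indicators of values of $\Phi$, or values of $\psi$. The denominator of $\phi$ is at least $2^{-p_*}/n$. Hence $p=Cdb$ suffices to compute (C.1) within $2^{1-b}$.

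The computation uses space $(db)^C$ and calls to $\widehat g$, $\Phi$ and $r$. The scalar parameters, including $k$ and a $2b$-bit approximation of $\vartheta$, are supplied as advice.

By Lemma E.2, the rounded predictor is computed by an extension of cost $\|\Phi\|^2+\|r\|^2+(db)^C$. Theorem 5.1 therefore verifies the hypothesis of Lemma C.1 with
$$\mu=(db)^C\big(1+\|\Phi\|^2+\|r\|^2\big)/n.$$

**• Step 2: derive the oracle inequality.** Put $h=\mathsf H(\pi,r)$ and
$$\chi^2=\sum\phi\,(r-\widehat\pi)=\sum\phi^2(r+\widehat\pi)\ge\mathsf H^2(r,\widehat\pi).$$
We have $\|\phi\sqrt r\|_2\le\chi$ and $\|\phi\sqrt\pi\|_2\le\chi+h$. Cauchy–Schwarz gives $\sum\phi(r-\pi)\le h(2\chi+h)$. Lemma C.1 bounds $\sum\phi(\pi-\widehat\pi)$. Adding the two bounds gives
$$\chi^2\le h(2\chi+h)+C\sqrt{V\mu}\,(\chi+h)+CV\mu.$$
Thus $\chi^2\le C(h^2+V\mu)$. The triangle inequality $\mathsf H(\pi,\widehat\pi)\le h+\chi$ completes the proof. ∎

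## D PROOF OF THEOREM 5.3

Let $p=f\gamma_v$, $p_0$ and $\widehat p$ be the densities of $U^\top X$, $U^\top Y_0$ and $U^\top\widehat Y_0$. In this appendix, $\lesssim$ hides constants depending only on $k,\beta,v,c,H$.

**• Step 1: remove early stopping.** The function $\sqrt f$ is bounded and $(\beta\wedge1)$-Hölder. Therefore $\|\sqrt p(\cdot-z)-\sqrt p\|_2\lesssim\|z\|^{\beta\wedge1}$. Convexity gives
$$\mathsf H^2(p,p_0)\lesssim n^{-2(\beta\wedge1)}\le n^{-2\beta/(2\beta+k)}.$$

**• Step 2: express the projection as a feature.** Put $\zeta=2^{-b/2}$ and $\mathsf B(u)=\zeta\lfloor u/\zeta\rfloor$, coordinatewise. Round $U$ to $3b$ bits to obtain $\widetilde U$, and let $\Phi(y)$ encode $\mathsf B(\widetilde U^\top[y])$. This takes at most $p_*$ bits. Lemma E.2 gives $\|\Phi\|^2\le(db)^C$.

Both $Y_0$ and $\widehat Y_0$ lie in $[-2^b,2^b]^d$ except with probability $O(1/n)$. For $\widehat Y_0$, summing the increments in (5.2) gives $\mathbb E\|\widehat Y_0\|_\infty\le C(Adn)^4$, and Markov's inequality applies. Inside that box, $\|\widetilde U^\top[y]-U^\top y\|_\infty\le2d2^{-b}$.

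Both $p_0$ and $\widehat p$ are convolutions with $\mathsf N(0,n^{-4}I)$. This has two consequences.

- The probability of lying within $2d2^{-b}$ of a bin boundary is $\lesssim d2^{-b}/\zeta\le1/n$.
- Their gradients have $L^1$ norm $\lesssim n^2$, so averaging over bins changes them by $\lesssim\zeta n^2\le1/n$ in $L^1$.

Since $\mathsf H^2$ is at most the $L^1$ distance,
$$\mathsf H^2(p_0,\widehat p)\lesssim\mathsf H^2(\Phi_\sharp P_0,\Phi_\sharp\widehat P)+1/n,\qquad\mathsf H^2(\Phi_\sharp P_0,\mathsf B_\sharp p_0)\lesssim1/n.$$

**• Step 3: construct a reference.** Let $h$ be a power of two within a factor two of $n^{-1/(2\beta+k)}$. Divide $[-b,b)^k$ into cubes of side $h$. On each cube, take the Taylor polynomial of $f$ of degree $\lceil\beta\rceil-1$, with coefficients rounded to $b$ fractional bits. The resulting function $\widetilde f$ satisfies $|\widetilde f-f|\lesssim h^\beta$.

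For a bin with corner $z\in[-b,b)^k$, let $r(z)$ be $\zeta^k\widetilde f(z)\gamma_v(z)$, computed within $2^{1-p_*}$ and clipped to $[0,1]$. Put $r=0$ elsewhere. The table of coefficients is a circuit with one equality test per cube, of cost $\lesssim b(b/h)^k$. Lemma E.2 performs the remaining arithmetic. Thus
$$\|r\|^2\lesssim b^{k+1}h^{-k}+(db)^C.$$

Because $f\ge c$, the unrounded value has relative error $\lesssim h^\beta+\zeta^{\beta\wedge1}+b\zeta\lesssim h^\beta$ from the mass of the bin under $p$. The total rounding error and the mass outside the cube are $\lesssim1/n$. Hence $\mathsf H^2(\mathsf B_\sharp p,r)\lesssim h^{2\beta}$. Theorem 5.2 and Steps 1–2 now give
$$\mathsf H^2(p,\widehat p)\lesssim h^{2\beta}+d^Cb^{C+k}\frac{h^{-k}}n\lesssim d^Cb^{C+k}n^{-2\beta/(2\beta+k)}.\tag{D.1}$$

**• Step 4: pass to KL divergence.** This step holds for every predictor. It truncates the likelihood ratio, in the manner of Wong & Shen (1995).

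Run the chain of Lemma C.1 with $X'=UU^\top X$ in place of $X$. Its projected endpoint still has density $p_0$. Given $X'$, its path log-likelihood ratio against (5.2) is
$$\frac{\langle Z_N,X'\rangle}{\tau_N}+\frac{\|X'\|^2}{2\tau_N^2}+\sum_i\Big(\langle\delta_i,G_i\rangle+\tfrac12\|\delta_i\|^2\Big),$$
where the $G_i$ are the independent innovations of the Brownian bridge.

Let $c'=\min\{1/4,1/(2v)\}$. Outside an event of probability $\lesssim\exp(-c'b^2)$, we have $\|U^\top X\|_\infty\le b$ and $\|Z_i\|_\infty\le b$ for all $i$. In that case all $\|\delta_i\|\le\bar\delta$, and the first two terms sum to at most $V$. The martingale $\sum_i\mathbf 1\{\|\delta_i\|\le\bar\delta\}\langle\delta_i,G_i\rangle$ is sub-Gaussian with variance proxy $3V$. It exceeds $V$ with probability at most $\exp(-V/6)$.

The log-likelihood ratio is therefore at most $4V$, except with probability $\lesssim\exp(-c'b^2)$. Also $p_0\ge c\gamma_{v+\tau_0^2}\gtrsim p$. It follows that there is $C'\ge1$ such that every measurable set $E$ satisfies
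$$\int_Ep\le C'\exp(4V)\int_E\widehat p+C'\exp(-c'b^2).$$
For $E=\{p>2C'\exp(4V)\,\widehat p\}$, this implies $\int_Ep\lesssim\exp(-c'b^2)$.

The density $\widehat p$ is a mixture of Gaussians with covariance $\nu_1^2I$ and means of norm at most $2^{2b}$. Hence $\log(p(u)/\widehat p(u))\lesssim2^{5b}(1+\|u\|^2)$. By Cauchy–Schwarz,
$$\int_Ep\log(p/\widehat p)\lesssim2^{5b}\exp(-c'b^2/2)\lesssim1/n.$$
Off $E$, use the elementary inequality $x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$. We conclude that
$$\mathrm{KL}(p,\widehat p)\lesssim V\,\mathsf H^2(p,\widehat p)+1/n.$$
Together with (D.1), this proves the high-probability bound. It also shows that $\mathrm{KL}(p,\widehat p)\lesssim V$ always. The exceptional event has probability at most $1/n$, so the bound holds in expectation. ∎

## E HELPER LEMMAS

**Lemma E.1 (Angular Fourier coefficients).** Consider a feedforward ReLU network whose weight matrices have Frobenius norms with product at most $\Lambda$. Let two inputs traverse a circle of radius $r$ centered at zero, with the other inputs fixed. Each output $f(\theta)$ satisfies
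$$\Big|\int_0^{2\pi}f(\theta)e^{\mathrm ik\theta}\,d\theta\Big|\le C\Lambda r/k^2\qquad(k\ge1).$$

*Proof.* The key inequality is a discrete form of an observation of Savaré (1996). Put $h=\pi/k$, and define
$$Df(\theta)=f(\theta+h)-2f(\theta)+f(\theta-h),\qquad\mathcal V(f)=\int_0^{2\pi}|Df|.$$
Periodicity gives $\int Df=0$, so $\mathcal V(f)=2\int(Df)_-$. ReLU is convex, nondecreasing and 1-Lipschitz. Hence $D(f_+)\ge-(Df)_-$, and so $\mathcal V(f_+)\le\mathcal V(f)$.

Collect the values of $\mathcal V$ over the units of a layer in a vector. An affine layer multiplies the Euclidean norm of this vector by at most the Frobenius norm of its matrix. At the input, the norm is at most $Ch^2r$. Thus $\mathcal V(f)\le C\Lambda h^2r$ at the output. Finally, $\int(Df)e^{\mathrm ik\theta}=-4\int fe^{\mathrm ik\theta}$. ∎

**Lemma E.2 (Space-bounded computation with reused blocks).** Fix a deterministic Turing machine with a constant number of oracles. Suppose that it halts using at most $s\ge2$ cells, including its input, advice, query and output tapes. Suppose that each oracle is computed by a block of $g$, possibly followed by clipping to an interval with $s$-bit integer endpoints. Then the machine's function is computed by an extension of $g$ of cost $s^{O(1)}$. Inputs and outputs may be bits or $s$-bit integers.

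*Proof.* On integer inputs, every value in a tied network is an integer. Therefore $\mathbf 1\{z\ge1\}=\operatorname{ReLU}(z)-\operatorname{ReLU}(z-1)$ exactly. Multiplication by $2^j$ costs $O(j)$, by repeated doubling. Clipping and conversion between integers and bits thus cost $s^{O(1)}$.

Negation and conjunction of bits are $1-x$ and $\operatorname{ReLU}(x+y-1)$. One step of the machine is therefore a block $\mathsf S_0$ of cost $s^{O(1)}$. It acts on configurations of $O(s)$ bits, calls each oracle once, and fixes halting configurations.

Append the blocks $\mathsf S_{j+1}=\mathsf S_j\circ\mathsf S_j$. Each costs $O(s)$, because it only connects two calls. A halting computation never repeats a configuration, so it ends within $2^{O(s)}$ steps. Thus $O(s)$ such blocks suffice. A last block writes the input and advice, makes one call, and reads the output. ∎
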